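# An Alternation Theorem for the Best Uniform Low-Rank Approximation of a Class of Analytic Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

We find a best approximation of rank $k$ in the maximum norm, and its exact error, for a class of real analytic positive definite kernels on a square. The class is defined through the difference quotient operator on the reproducing kernel Hilbert space. If this operator has norm at most $1/7$, our results hold for every rank. If its spectral radius and essential norm are less than $(\sqrt5-1)/2$, they hold for all sufficiently large ranks. In both cases, the error is determined by a single $(k+1)\times(k+1)$ submatrix, and an approximation is best if and only if its error alternates like a checkerboard on the corresponding grid. An exchange algorithm converges to this grid, and a skeleton approximation is optimal up to a factor independent of $k$. The results cover Gaussian, sinc and exponential kernels with arbitrary parameters for all large ranks. They cover the Cauchy kernel on $[a,b]^2$ for all ranks if $b/a\le4/3$, and for all large ranks if $b/a<2+\sqrt5$.

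## 1 Introduction

We are concerned with approximating a kernel $K(x,y)$, or a matrix of its values, by a sum of $k$ products $f(x)g(y)$. In the mean square, the singular value decomposition solves this problem. In $L_1$, Micchelli and Pinkus [10] solved it for strictly totally positive kernels; see [14] for matrices. The maximum norm is harder, and for general matrices even the case of rank one is NP-hard [6].

Georgieva and Hofreither [5] showed that the distance of a nonsingular matrix $B$ from the singular matrices in the maximum norm is at least $1/|B^{-1}|_{1,1}$, where $|\cdot|_{1,1}$ is the sum of the moduli of the entries. Equality holds when $B^{-1}$ has a rank one sign pattern. Applied to submatrices of size $k+1$, this gives a lower bound for the error of rank $k$ approximation. Their upper bound, like those of Babaev [1] and of Goreinov and Tyrtyshnikov [7], comes from a skeleton of maximal volume, and the two bounds agree only up to a factor $(k+1)^2$.

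Later work gives further estimates for skeletons [17], decay rates for structured matrices and analytic kernels [2, 18], and alternance conditions that are necessary for optimality [11, 12]. The closest exact result is due to Moussa [13], who minimized the maximal *relative* error for the Cauchy kernel. We know of no earlier solution for the absolute error that covers a standard kernel and unbounded ranks.

Here we prove that the lower bound of [5] is the exact error for a broad class of positive definite kernels, under either of the two conditions stated in the abstract. This yields a counterpart of Chebyshev's alternation theorem, in which a checkerboard alternance is both necessary and sufficient for global optimality. Under the same conditions, the factor $(k+1)^2$ for skeletons can be replaced by a constant, and we obtain the exact widths of the unit ball of the associated Hilbert space in the uniform norm.

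Some condition is needed, as Example 4 shows. We do not claim that our two constants are optimal, and we do not treat nonsymmetric kernels.

Several ingredients are classical. Lemma 3 is an operator form of the remainder formula for multipoint Padé approximation. The exchange step is that of Remez, and Lemma 8 imitates the identity $1-T_k^2=(1-x^2)U_{k-1}^2$ for Chebyshev polynomials. Equioscillating functions of small norm also play a central role in the theory of $n$-widths [15] and of E-optimal designs [16].

Section 2 states the problem and the main theorem. Section 3 treats a single grid, where the rank is reduced by one. Section 4 extends the solution from the best grid to the whole square, and derives the consequences for skeletons and widths. Section 5 contains the examples.

## 2 Approximation with low-rank kernels

### 2.1 Problem statement

Let $I=[-1,1]$. A function $G$ on $I^2$ has *rank at most $k$* if $G(x,y)=\sum_{l=1}^kf_l(x)g_l(y)$ with arbitrary real functions $f_l,g_l$. We put
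$$E^k(K):=\inf_{\operatorname{rank}G\le k}\|K-G\|_\infty .$$
For matrices, $|B|_{\max}:=\max_{i,j}|B_{ij}|$ and $|B|_{1,1}:=\sum_{i,j}|B_{ij}|$. For an operator $T$, we write $r(T)$ for the spectral radius and $\|T\|_e$ for the essential norm, that is, the distance to the compact operators.

**Definition 1.** Let $T$ be a bounded operator on a real Hilbert space $H$ with $r(T)<1$. Let $v\in H$ be such that $v,Tv,T^2v,\dots$ are linearly independent. We call
$$K(x,y)=\langle\varphi_x,\varphi_y\rangle,\qquad \varphi_x:=(1-xT)^{-1}v,$$
a *resolvent kernel*.

Restricting $T$ to the closed span of the vectors $T^nv$ increases none of $\|T\|$, $r(T)$ and $\|T\|_e$. We therefore assume that this span is $H$. We identify $h\in H$ with the analytic function $h(x):=\langle\varphi_x,h\rangle$, and complexify $H$ when $x$ is complex.

*Remark 1.* With this identification, $H$ is the reproducing kernel Hilbert space of $K$, and $(T^*h)(x)=(h(x)-h(0))/x$. Conversely, every infinite-dimensional real reproducing kernel Hilbert space on $I$ on which this difference quotient is bounded, with spectral radius less than one, has a resolvent kernel.

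**Definition 2.** A *grid* is a set $Z=\{z_0<\dots<z_k\}\subset I$. We put
$$B_Z:=(K(z_i,z_j))_{i,j=0}^k,\qquad \alpha(Z):=\frac1{|B_Z^{-1}|_{1,1}},\qquad \sigma_i:=(-1)^{k-i},$$
and
$$s_Z:=\sum_{i=0}^kc_i\varphi_{z_i},\qquad c:=B_Z^{-1}\sigma .$$
The grid is *critical* if $z_0=-1$, $z_k=1$ and $s_Z'(z_i)=0$ for $0<i<k$.

The matrix $B_Z$ is positive definite; see (3) below. The function $s_Z$ is the element of least norm with $s_Z(z_i)=\sigma_i$ for all $i$.

### 2.2 Characterization of the best approximation

We work under one of the following two conditions.

- **(A)** $\|T\|\le1/7$ and $k\ge1$.
- **(B)** $\delta_0:=\max\{r(T),\|T\|_e\}<(\sqrt5-1)/2$, and $k$ is sufficiently large, depending on $K$.

**Theorem 1.** *Let $K$ be a resolvent kernel and assume (A) or (B).*

1. *We have*
$$E^k(K)=\max_Z\alpha(Z).$$
*The maximum is attained at exactly one grid $Z^*$, which is also the only critical grid.*

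2. *With $s=s_{Z^*}$, a best approximation of rank $k$ is*
$$G^*(x,y)=K(x,Z^*)\,B_{Z^*}^{-1}\,K(Z^*,y)-\alpha(Z^*)\,s(x)s(y).$$
*Both $G^*$ and $K-G^*$ are positive semidefinite.*

3. *A function $G$ of rank at most $k$ is a best approximation if and only if there is a grid $Z$ with*
$$(K-G)(z_i,z_j)=(-1)^{i+j}\|K-G\|_\infty,\qquad i,j=0,\dots,k.$$
*In that case $Z=Z^*$.*

4. *For every grid $Z$, the function $s_Z$ has exactly $k$ zeros in $I$. Replace $Z$ by points at which $|s_Z|$ is maximal on the $k+1$ intervals into which these zeros divide $I$, and repeat. The grids converge to $Z^*$.*

In particular, let a matrix be obtained by sampling $K$ at row and column points which both include $Z^*$. Then the lower bound of [5, Lemma 6] for its rank $k$ approximation in the maximum norm is an equality.

The proof occupies Sections 3, 4.1 and 4.2, where (A) or (B) is assumed throughout.

## 3 Approximation on a grid

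### 3.1 Preliminary estimates

We fix numbers $\delta$, $R$ and an operator $T_0$ as follows.

- In case (A), let $\delta=1/7$, $R=6$ and $T_0=T$.
- In case (B), choose $\delta_0<\delta<(\sqrt5-1)/2$ and $R>1$ with $\delta^2(1+R^2)<1$. Choose $T_0$ such that $\|T_0\|<\delta$ and $T-T_0$ is compact.

In both cases $R\delta<1$, so all functions in $H$ are analytic near $|x|\le R$. Let $D:=\{t\in\mathbb C:|t|\le\delta\}$, and let $\|\cdot\|_D$ be the maximum norm on $D$.

For $g$ analytic near $D$, von Neumann's inequality gives $\|g(T_0)\|\le\|g\|_D$. By the Cayley transform, it also gives $\operatorname{Re}\langle g(T_0)e,e\rangle\ge\min_D\operatorname{Re}g$ for unit vectors $e$. The next lemma transfers these bounds to $T$.

**Lemma 1.** *There are numbers $\eta_k\to0$, all zero in case (A), with the following property. If a unit vector $e\in H$ has at least $k$ distinct zeros in $I$, and $g$ is analytic near $D$, then*
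$$\|g(T)e-g(T_0)e\|\le\eta_k\|g\|_D .$$
*Consequently,*
$$\|g(T)e\|\le(1+\eta_k)\|g\|_D,\qquad \operatorname{Re}\langle g(T)e,e\rangle\ge\min_D\operatorname{Re}g-\eta_k\|g\|_D. \tag{1}$$

*Proof.* Only case (B) needs an argument. Unit vectors are uniformly bounded on $|x|\le R$. Dividing by $k$ Blaschke factors of this disc, we obtain
$$|e(x)|\le C\Big(\frac{2R}{R^2+1}\Big)^k,\qquad x\in I.$$
The vectors $\varphi_x$ span a dense subspace. Hence any sequence of such vectors $e$ with $k\to\infty$ tends weakly to zero.

The operators $(t-T)^{-1}-(t-T_0)^{-1}$, $|t|=\delta$, are compact and depend continuously on $t$. They therefore map such a sequence to zero in norm, uniformly in $t$. Cauchy's formula for $g(T)-g(T_0)$ gives the claim. $\square$

**Lemma 2.** *Let $|a|\le a_0$ and $|b|\le b_0<1$. Then*
$$\operatorname{Re}\frac{1-a}{1-b}\ge\frac12\Big(1-\frac{a_0^2}{1-b_0^2}\Big),\qquad\text{and}\qquad \operatorname{Re}\frac{1-a}{1-b}\ge\frac{1-a_0}{1+b_0}\quad\text{if }a_0+b_0\le1. \tag{2}$$

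*Proof.* Put $w=1/(1-b)$. From $|w-1|\le b_0|w|$ we get
$$\operatorname{Re}\,(1-a)w\ge\tfrac12+\tfrac12(1-b_0^2)|w|^2-a_0|w| .$$
The first bound is the minimum of this quadratic in $|w|$. If $a_0+b_0\le1$, the quadratic increases for $|w|\ge1/(1+b_0)$. Its value at that point is the second bound. $\square$

### 3.2 A division formula

For a set $X$ of $n$ points of $I$, we write
$$\omega_X(x):=\prod_{\xi\in X}(x-\xi),\qquad \omega_X^*(t):=\prod_{\xi\in X}(1-\xi t),\qquad v_X:=\omega_X^*(T)^{-1}v .$$
By partial fractions, $V_X:=\operatorname{span}\{\varphi_\xi:\xi\in X\}$ consists of the vectors $p(T)v_X$ with $\deg p<n$. More precisely,
$$\sum_{\xi\in X}c_\xi\varphi_\xi=p(T)v_X,\qquad\text{where}\quad \sum_{\xi\in X}\frac{c_\xi}{x-\xi}=\frac{x^{n-1}p(1/x)}{\omega_X(x)} . \tag{3}$$
In particular, the vectors $\varphi_\xi$ are linearly independent.

**Lemma 3.** *Let $\pi$ be a polynomial of degree at most $n$, and let $\pi^*(x):=x^n\pi(1/x)$. For $|x|\le R$, the vector*
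$$\pi^*(x)\varphi_x-\omega_X(x)(1-xT)^{-1}\pi(T)v_X$$
*lies in the complexification of $V_X$.*

*Proof.* Let $x\ne0$. The polynomial $\pi^*(x)\omega_X^*(t)-\omega_X(x)\pi(t)$ in $t$ vanishes at $t=1/x$. Hence it equals $(1-xt)\rho(t)$ with $\deg\rho<n$, and the vector in question is $\rho(T)v_X$. The case $x=0$ follows by continuity. $\square$

**Lemma 4.** *Let $Z$ be a grid, let $h=\sum_ic_i\varphi_{z_i}=p(T)v_Z\ne0$, and put $q(x):=x^kp(1/x)$. Suppose that $h$ vanishes on a set $X=\{\xi_1<\dots<\xi_k\}$ with $z_{i-1}\le\xi_i\le z_i$. Define*
$$e:=\frac h{\|h\|},\qquad \theta:=\frac{\omega_Z^*}{\omega_X^*},\qquad m(x):=\big\langle(1-xT)^{-1}\theta(T)e,\,e\big\rangle .$$
*Then $|\theta(t)-1|\le|t|$ on $D$, and*
$$q(x)h(x)=\|h\|^2\,\omega_X(x)\,m(x),\qquad \operatorname{Re}m(x)\ge m_0>0,\qquad |x|\le R. \tag{4}$$
*Here $m_0$ does not depend on $k$, $Z$ or $h$. In case (A) we may take $m_0=6/13$, and $m\ge3/4$ on $I$.*

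*Consequently, $q$ has no zeros in $|x|\le R$, and the only zeros of $h$ in this disc are simple zeros at the points of $X$.*

*Proof.* Since $X$ interlaces $Z$, we have
$$\frac1{\theta(t)}=\sum_{i=0}^k\frac{\mu_i}{1-z_it},\qquad \mu_i=\frac{\omega_X(z_i)}{\omega_Z'(z_i)}\ge0,\qquad\sum_i\mu_i=1 .$$
The set $\{1/(1-w):|w|\le|t|\}$ is a disc, so it contains $1/\theta(t)$. This means that $|\theta(t)-1|\le|t|$.

Apply Lemma 3 to $X$ with $\pi=p$, and take the inner product with $h$, which is orthogonal to $V_X$. Since $p(T)v_X=\theta(T)h$, we obtain the identity in (4).

Next, apply (1) to $g(t)=\theta(t)/(1-xt)$, and use (2) with $a_0=\delta$ and $b_0=\delta|x|$. In case (A), the second bound in (2) gives $6/13$ for $|x|\le6$, and $3/4$ for $|x|\le1$. In case (B), the first bound in (2) is positive and independent of $k$. Moreover, $\|g\|_D\le(1+\delta)/(1-R\delta)$ and $\eta_k\to0$, which gives $m_0$ for large $k$.

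Finally, $q$ and $h/\omega_X$ are analytic in $|x|\le R$, and their product has no zeros there. $\square$

### 3.3 The sign pattern and the lower bound

**Lemma 5.** *For every grid, $(-1)^{i+j}(B_Z^{-1})_{ij}>0$ for all $i,j$. In particular, the coefficients of $s_Z$ satisfy*
$$\sigma_ic_i>0,\qquad \|s_Z\|^2=\sum_i|c_i|=\frac1{\alpha(Z)} . \tag{5}$$

*Proof.* The function $h=\sum_i(B_Z^{-1})_{ij}\varphi_{z_i}$ vanishes on $Z\setminus\{z_j\}$. By Lemma 4, its polynomial $q$ has constant sign on $I$. By (3), we have $(B_Z^{-1})_{ij}=q(z_i)/\omega_Z'(z_i)$. These numbers alternate in sign with $i$, and the one with $i=j$ is positive. Now (5) follows from $c=B_Z^{-1}\sigma$ and $\|s_Z\|^2=\sigma^\top B_Z^{-1}\sigma$. $\square$

The inequality in the next lemma is [5, Lemma 2]. We repeat the short argument because we need the case of equality.

**Lemma 6.** *If $B_Z-\Delta$ is singular, then $|\Delta|_{\max}\ge\alpha(Z)$. Equality holds only for $\Delta=\alpha(Z)\sigma\sigma^\top$.*

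*Proof.* Choose $w\ne0$ with $w=B_Z^{-1}\Delta w$. Then
$$\|w\|_1\le\sum_{i,j}|(B_Z^{-1})_{ij}|\,|(\Delta w)_j|\le\frac{|\Delta|_{\max}}{\alpha(Z)}\,\|w\|_1 .$$
Suppose that $|\Delta|_{\max}=\alpha(Z)$. Then both inequalities are equalities, and Lemma 5 shows that $\Delta w$ is a multiple of $\sigma$. After scaling, $\Delta w=\sigma$ and $w=c$. By (5), the equations $\sum_j\Delta_{ij}c_j=\sigma_i$ force $\Delta_{ij}=\alpha(Z)\sigma_i\sigma_j$. $\square$

A function of rank at most $k$ restricts to a singular matrix on $Z\times Z$. Hence
$$E^k(K)\ge\alpha(Z)\qquad\text{for every grid }Z. \tag{6}$$

## 4 Approximation on the whole square

### 4.1 Critical grids

The function $s_Z$ has a zero $\xi_i$ in each interval $(z_{i-1},z_i)$. Thus Lemma 4 applies to it, and it has no other zeros in $I$. From now on, $X$, $p$, $q$, $e$, $\theta$ and $m$ refer to $h=s_Z$. By (3) and (5), $q$ is positive on $I$.

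**Lemma 7.** *The grids produced by the exchange algorithm of Theorem 1 stay in a compact set of grids, and each of their limit points is critical. In particular, a critical grid exists.*

*Proof.* We first show that the end points of $I$ are always selected. Let $s=s_Z$ and $\xi_k<x\le1$. By (4),
$$\frac{s'(x)}{s(x)}=\sum_{i=1}^k\frac1{x-\xi_i}+\sum_{q(w)=0}\operatorname{Re}\frac1{w-x}+\frac{m'(x)}{m(x)} .$$
Each term of the first sum is at least $1/(1+x)$. The second sum has at most $k$ terms, and each is at least $-1/(R+x)$ because $|w|>R$. Since $m$ has positive real part in $|x|\le R$, the Schwarz–Pick lemma gives $|m'/m|\le2R/(R^2-1)$ on $I$. Therefore
$$\frac{s'(x)}{s(x)}\ge k\,\frac{R-1}{2(R+1)}-\frac{2R}{R^2-1}>0 . \tag{7}$$
The last inequality holds in case (A) because $5/14>12/35$, and in case (B) because $k$ is large. So $|s|$ increases on $[\xi_k,1]$. In the same way, it decreases on $[-1,\xi_1]$.

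Let $Z^+$ be the grid after one exchange, and write $s^+=s_{Z^+}=\sum_ic_i^+\varphi_{z_i^+}$. Then $\sigma_is(z_i^+)\ge1$, so (5) gives
$$\langle s^+,s\rangle=\sum_ic_i^+s(z_i^+)\ge\|s^+\|^2,\qquad\text{hence}\qquad\|s-s^+\|^2\le\|s\|^2-\|s^+\|^2 .$$
Thus the successive functions $s_n$ are bounded in $H$, and $\|s_n-s_{n+1}\|\to0$. Their derivatives are uniformly bounded on $I$, so neighbouring nodes stay a fixed distance apart.

The maximum of $|s_n|$ on $I$ is attained at a node of the next grid, where $|s_{n+1}|=1$. Hence $\|s_n\|_\infty\to1$. A limit grid $Z$ therefore contains $\pm1$ and satisfies $\|s_Z\|_\infty=1$. It is critical. $\square$

### 4.2 Properties of the error kernel

In this subsection, $Z$ is a critical grid, $s=s_Z$ and $\varepsilon=\alpha(Z)=\|s\|^{-2}$. We define
$$u:=\frac{s\,\omega_Z}{\omega_X}=\frac{\omega_Z\,m}{\varepsilon\,q},\qquad \Psi(x):=\frac{(1-x^2)(1-s(x)^2)}{u(x)^2} .$$
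If $s$ were a Chebyshev polynomial, $\Psi$ would be identically one. The next lemma shows that this remains approximately true.

**Lemma 8.** *Let*
$$\gamma_k:=\frac{R^2+1}{(R-1)^2m_0^2}\Big(\frac{2R}{R^2+1}\Big)^{2k}.$$
*Then*
$$|\Psi(x)-1|\le\frac{R\,\gamma_k}{R-1}\quad(x\in I),\qquad \Big|\frac{1-t^2}{\theta(t)^2}-1\Big|\le\frac{R\delta\,\gamma_k}{1-R\delta}\quad(t\in D). \tag{8}$$

*Proof.* In $|x|\le R$, the function $u$ has simple zeros at the nodes and no other zeros. Since $Z$ is critical, $(1-x^2)(1-s^2)$ vanishes at least to second order at every node. Hence $\Psi$ is analytic in $|x|\le R$. We split it as
$$\Psi=\Psi_1+\Psi_2,\qquad \Psi_1=\frac{1-x^2}{u^2},\qquad \Psi_2=\frac{(x^2-1)\,\omega_X^2}{\omega_Z^2}.$$

We first bound $\Psi_1$ on the circle $|\zeta|=R$. By Lemma 4,
$$q(x)=q(0)\prod_{i=1}^k(1-\lambda_ix),\qquad|\lambda_i|<1/R .$$
Since $q$ is real, $\beta:=p/q$ is a Blaschke product with zeros $\lambda_i$. Thus $|\beta|\le1$ on $I$, while for $|\zeta|=R$,
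$$|\beta(\zeta)|\ge\prod_{i=1}^k\frac{R+|\lambda_i|}{1+R|\lambda_i|}\ge\Big(\frac{R^2+1}{2R}\Big)^k .$$
Lagrange interpolation of $p$, together with $c_i=q(z_i)/\omega_Z'(z_i)$, gives
$$\frac{q(\zeta)}{\omega_Z(\zeta)}=\frac1{\beta(\zeta)}\sum_{i=0}^k\frac{c_i\,\beta(z_i)}{\zeta-z_i}.$$
Since $\varepsilon\sum_i|c_i|=1$, it follows that
$$\frac1{|u(\zeta)|}\le\frac1{(R-1)\,m_0\,|\beta(\zeta)|},\qquad\text{so}\qquad|\Psi_1(\zeta)|\le\gamma_k .$$

The rational function $\Psi_2$ has all its poles in $I$, and $\Psi_2(\infty)=1$. Applying Cauchy's formula to $\Psi$ and to $\Psi_2$, we obtain
$$\frac1{2\pi i}\oint_{|\zeta|=R}\frac{\Psi_1(\zeta)}{\zeta-x}\,d\zeta=\begin{cases}\Psi(x)-1,&|x|<R,\\ \Psi_2(x)-1,&|x|>R.\end{cases}$$
Both estimates follow, because $\Psi_2(1/t)=(1-t^2)/\theta(t)^2$. $\square$

The following inequality is the central step. Let $P(x):=\operatorname{dist}(\varphi_x,V_Z)$.

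**Lemma 9.** *For $x\in I\setminus Z$, we have $P(x)^2+\varepsilon s(x)^2<\varepsilon$.*

*Proof.* Fix $x$, and apply Lemma 3 to $Z$ with $\pi(t)=(t-\delta^2x)p(t)$. Then $\pi^*(x)=(1-\delta^2x^2)q(x)$, and we get
$$P(x)\le\frac{|\omega_Z(x)|\,\|g(T)s\|}{(1-\delta^2x^2)\,q(x)},\qquad g(t)=\frac{t-\delta^2x}{1-xt}.$$
On $|t|=\delta$ we have $|g(t)|=\delta$. By (1) and the definition of $u$,
$$(1-x^2)\,\frac{P(x)^2}{\varepsilon\,u(x)^2}\le L(x)^2,\qquad L(x):=\frac{(1+\eta_k)\,\delta\sqrt{1-x^2}}{(1-\delta^2x^2)\,m(x)} .$$
By the definition of $\Psi$, it suffices to prove that
$$L(x)^2<\Psi(x),\qquad x\in I. \tag{9}$$

In case (A), we have $\eta_k=0$, $m\ge3/4$ and $1-x^2\le(1-\delta^2x^2)^2$. Hence $L^2\le16/441<0.04$. On the other hand, $\gamma_k\le\gamma_1=676/925$, so (8) gives $\Psi>0.12$.

In case (B), we have $\gamma_k\to0$. By (8) and $\operatorname{Re}\theta>0$, it follows that $\Psi\to1$ on $I$ and $\theta(t)\to\sqrt{1-t^2}$ on $D$. The convergence is uniform, also with respect to the critical grid. On $D$,
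$$\big|\sqrt{1-t^2}-1\big|\le a_0:=1-\sqrt{1-\delta^2},$$
and $a_0+\delta\le1$ because $2\delta^2<1$. So (1) and the second bound in (2) give
$$m(x)\ge\frac{\sqrt{1-\delta^2}}{1+\delta|x|}-o(1).$$
Using $(1-x^2)(1-\delta^2)\le(1-\delta|x|)^2$, we conclude that
$$L(x)\le\frac{\delta\sqrt{1-x^2}}{(1-\delta|x|)\sqrt{1-\delta^2}}+o(1)\le\frac{\delta}{1-\delta^2}+o(1).$$
Since $\delta<(\sqrt5-1)/2$, the last quotient is less than one. This proves (9) for large $k$. $\square$

*Proof of Theorem 1.* Let $Z$ be a critical grid, which exists by Lemma 7. Let $Q$ be the orthogonal projection onto the $k$-dimensional space $\{h\in V_Z:h\perp s\}$. Put
$$G^*(x,y):=\langle Q\varphi_x,Q\varphi_y\rangle .$$
This is the function in part 2, formed with $Z$. It has rank $k$, and its error is
$$(K-G^*)(x,y)=\langle(1-Q)\varphi_x,(1-Q)\varphi_y\rangle .$$
Both kernels are positive semidefinite.

On the diagonal, the error equals $P(x)^2+\varepsilon s(x)^2$. This is $\varepsilon$ on $Z$ and, by Lemma 9, smaller elsewhere. The Cauchy–Schwarz inequality gives $\|K-G^*\|_\infty=\varepsilon$. Together with (6), this shows that
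$$E^k(K)=\alpha(Z)=\max_{Z'}\alpha(Z').$$
In particular, every critical grid is a maximizer.

Let $Z'$ be any maximizer. By Lemma 6, the error of every best approximation equals $\varepsilon\sigma\sigma^\top$ on $Z'\times Z'$. The diagonal error of $G^*$ reaches $\varepsilon$ only on $Z$, so $Z'=Z$. This proves parts 1 and 2, and the necessity in part 3.

Conversely, suppose that the error of $G$ alternates on a grid $Z'$ with amplitude $\eta=\|K-G\|_\infty$. Then $B_{Z'}-\eta\sigma\sigma^\top$ is singular, so $\eta\,\sigma^\top B_{Z'}^{-1}\sigma=1$. By (5) and (6), $\eta=\alpha(Z')\le E^k(K)$. Hence $G$ is a best approximation and $Z'=Z^*$.

Part 4 follows from Lemma 7 and the uniqueness of the critical grid. $\square$

*Remark 2.* The proof also gives explicit ranges between (A) and (B). With $T_0=T$ and $R=1/\delta-1$, we may take $m_0=R/(2R+1)$, and $m\ge(1-\delta)/(1+\delta)$ on $I$. Only (7) and (9) then have to be checked. They hold for $\|T\|\le\delta=1/4$ and $k\ge4$, and for $\|T\|\le\delta=1/3$ and $k\ge11$.

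### 4.3 Skeleton approximation and widths

Let $X$ be the set of the $k$ zeros of $s=s_{Z^*}$ in $I$, and let
$$S_k(x,y):=K(x,X)\,K(X,X)^{-1}K(X,y)$$
be the skeleton approximation on these rows and columns.

**Theorem 2.** *Let $K$ be a resolvent kernel. Under (A),*
$$\|K-S_k\|_\infty\le(1-2\|T\|^2)^{-2}E^k(K)\le1.09\,E^k(K).$$
*Under (B),*
$$\limsup_{k\to\infty}\frac{\|K-S_k\|_\infty}{E^k(K)}\le(1-2\delta_0^2)^{-2}.$$
*In particular, $S_k$ is asymptotically optimal if $T$ is compact and $r(T)=0$.*

*Proof.* The kernel $K-S_k$ is positive semidefinite, with diagonal $\operatorname{dist}(\varphi_x,V_X)^2$. Lemma 3 with $\pi=p$, combined with (4), gives
$$\operatorname{dist}(\varphi_x,V_X)^2\le\varepsilon\,s(x)^2\,\frac{\|g(T)e\|^2}{\langle g(T)e,e\rangle^2},\qquad g(t)=\frac{\theta(t)}{1-xt}.$$
Here $|s|\le1$ on $I$ by Lemma 9.

In case (A), we now take $\delta=\|T\|$. For $|t|\le\delta$, write $g(t)=(1-a)/(1-b)$ with $|a|,|b|\le\delta$, and put $w=|a+b|/2$. The parallelogram law gives
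$$\Big|\frac{g-1}{g+1}\Big|^2=\frac{|a-b|^2}{|2-a-b|^2}\le\frac{\delta^2-w^2}{(1-w)^2}\le\frac{\delta^2}{1-\delta^2}=:\kappa^2 .$$
By von Neumann's inequality, $\|g(T_0)e-e\|\le\kappa\|g(T_0)e+e\|$. We square this and use $\|g(T_0)e\|^2+1\ge2\|g(T_0)e\|$ to obtain
$$\frac{\|g(T_0)e\|}{\langle g(T_0)e,e\rangle}\le\frac{1+\kappa^2}{1-\kappa^2}=\frac1{1-2\delta^2}.$$
This settles case (A). In case (B), Lemma 1 and $m\ge m_0$ show that replacing $T_0$ by $T$ changes the quotient by $o(1)$. It remains to let $\delta$ decrease to $\delta_0$. $\square$

Exact widths of Hardy classes $H^p$ in $L_q$ are known for $q\le p$ from the work of Fisher, Micchelli and Stessin [3, 4]. Theorem 1 gives exact widths in the case $p=2$, $q=\infty$, for all the Hilbert spaces considered here. We use the standard definitions from [15].

**Corollary 1.** *Under (A) or (B), the Bernstein, Kolmogorov, Gelfand and linear $k$-widths of the unit ball of $H$ in $C(I)$ are all equal to $\sqrt{\alpha(Z^*)}$.*

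*Proof.* With $Q$ as above,
$$|h(x)-(Qh)(x)|\le\|(1-Q)\varphi_x\|\,\|h\|\le\sqrt\varepsilon\,\|h\| .$$
So the linear width is at most $\sqrt\varepsilon$. For $h$ in the $(k+1)$-dimensional space $V_{Z^*}$,
$$\|h\|^2=\sum_{i,j}h(z_i)(B_{Z^*}^{-1})_{ij}h(z_j)\le\|h\|_\infty^2/\varepsilon .$$
So the Bernstein width is at least $\sqrt\varepsilon$. The other two widths lie between these. $\square$

## 5 Examples

**Example 1** (Power series). Let $K(x,y)=F(xy)$, where $F(t)=\sum_na_nt^n$ and $a_n>0$. Take $H=\ell_2$ with basis $(e_n)$, $v=\sqrt{a_0}\,e_0$, and $Te_n=\sqrt{a_{n+1}/a_n}\,e_{n+1}$. Then
$$\|T\|^2=\sup_n\frac{a_{n+1}}{a_n},\qquad r(T)^2\le\|T\|_e^2=\limsup_{n\to\infty}\frac{a_{n+1}}{a_n}.$$
Thus Theorem 1 holds for all $k\ge1$ if $a_{n+1}\le a_n/49$ for all $n$. It holds for all large $k$ if $\limsup a_{n+1}/a_n<(3-\sqrt5)/2$. The latter case includes $e^{cxy}$ for every $c>0$, and $(1-cxy)^{-\nu}$ for $\nu>0$ and $0<c<(3-\sqrt5)/2$.

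Since $Z^*$ is unique, it is symmetric about zero. Under (A), it is therefore $\{-1,1\}$ for $k=1$ and $\{-1,0,1\}$ for $k=2$. For $0<c\le1/49$, this gives
$$E^1(e^{cxy})=\sinh c,\qquad E^2(e^{cxy})=\frac{\cosh c-1}{\cosh c+3}.$$

**Example 2** (Cauchy and power kernels). Consider $f(x+y)$ on $[a,b]^2$ with $0<a<b$, where
$$f(t)=\int_0^\infty e^{-t\xi}w(\xi)\,d\xi$$
and $w$ is positive, nonincreasing and integrable near zero. This includes $f(t)=t^{-\nu}$ for $0<\nu\le1$.

Put $c=(a+b)/2$ and $d=(b-a)/2$, and take
$$H=L_2\big((0,\infty),e^{-2c\xi}w\,d\xi\big),\qquad v=1,\qquad(Tg)(\xi)=-d\int_0^\xi g .$$
Then $\varphi_x=e^{-dx\xi}$, and $\langle\varphi_x,\varphi_y\rangle=f((c+dx)+(c+dy))$ is the given kernel rescaled to $I^2$.

Transferred to unweighted $L_2$, the operator $T$ has an integral kernel supported on $\xi'<\xi$ and bounded in modulus by $d\,e^{-c(\xi-\xi')}$. Young's inequality gives $\|T\|\le(b-a)/(b+a)$. So Theorem 1 holds

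- for all $k\ge1$ if $b/a\le4/3$;
- for all $k\ge11$ if $b/a\le2$, by Remark 2;
- for all large $k$ if $b/a<2+\sqrt5$.

After a reflection in $y$, the value $b/a=3$ corresponds to $|x-y|^{-\nu}$ on two intervals of equal length, separated by a gap of that same length.

**Example 3** (Sinc and Gaussian kernels). Let
$$K(x,y)=\int e^{i\xi(x-y)}w(\xi)\,d\xi$$
with an even weight $w$. Let $H$ be the real space of all $g\in L_2(w\,d\xi)$ with $g(-\xi)=\overline{g(\xi)}$. Take $v=1$ and $(Tg)(\xi)=i\int_0^\xi g$, so that $\varphi_x=e^{ix\xi}$.

If $w$ is the indicator function of $[-\Omega,\Omega]$, then $K=2\sin(\Omega(x-y))/(x-y)$, and $T$ is compact.

If $w=(4\pi c)^{-1/2}e^{-\xi^2/(4c)}$, then $K=e^{-c(x-y)^2}$. On each half-line of unweighted $L_2$, the integral kernel of $T$ has modulus $e^{-(\xi^2-\xi'^2)/(8c)}$ for $0<\xi'<\xi$. The part with $\xi'\ge L$ has norm at most $4c/L$, and the rest is Hilbert–Schmidt. So $T$ is compact in this case as well.

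In both cases $T$ has no nonzero eigenvalues, so $\delta_0=0$. For every $\Omega>0$ and every $c>0$, Theorem 1 therefore holds for all large $k$, and the skeletons $S_k$ are asymptotically optimal.

**Example 4** (Failure without a condition). Fix $k\ge2$ and let $K=e^{-c(x-y)^2}$. Every nonsingular submatrix $B$ of size $k+1$ has entries bounded by one, so
$$k+1=\operatorname{tr}(BB^{-1})\le|B^{-1}|_{1,1}.$$
Thus the lower bound of [5] never exceeds $1/(k+1)$.

Now let a matrix $G$ of rank at most $k$ approximate the $N\times N$ identity matrix with entrywise error $\eta\le1$. Then
$$N^2(1-\eta)^2\le(\operatorname{tr}G)^2\le k\sum_{i,j}G_{ij}^2\le k\,(4N+N^2\eta^2).$$
For large $N$, this forces $\eta>1/(k+1)$. As $c\to\infty$, the values of $K$ at $N$ fixed points tend to the identity matrix. Hence $E^k(K)>1/(k+1)\ge\sup_Z\alpha(Z)$ for large $c$.

So neither the smallness of $\|T\|$ in (A) nor the restriction to large ranks in (B) can be omitted.
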